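\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\de}{\Diamond}
\newcommand{\X}{\mathop{\bigcirc}}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\R}{\mathbin{\mathsf R}}
\newcommand{\ve}{\boldsymbol v}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{A Short Proof of the Parameter Bound for Qualitative
pLTL$_\de$ on Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logic pLTL$_\de$ extends LTL in negation normal form by eventualities
$\de_{\leq x}$ whose time bound is a variable. Chakraborty and Katoen showed
that if some valuation makes such a formula $\varphi$ hold with positive
probability in a Markov chain with $m$ states, then so does the valuation that
sets every variable to $m{\cdot}|\varphi|{\cdot}2^{|\varphi|}$, and likewise for
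probability one. We give a short, self-contained proof without automata. A single
construction handles both thresholds and any number of variables. It yields the
sharper bound $m{\cdot}2^{t+2}$, where $t<|\varphi|$ is the number of temporal
sub-formulas of $\varphi$.
\end{abstract}

\section{Introduction}

Qualitative verification of a finite Markov chain (MC) asks whether a property
holds with positive probability, or with probability one. For LTL, both questions
are PSPACE-complete~\cite{V85,CY95}. Parametric LTL~\cite{AELP01} adds modalities
such as $\de_{\leq x}\,a$, read as ``$a$ within $x$ steps'', and the question
becomes whether \emph{some} values of the variables achieve the required
probability. Chakraborty and Katoen~\cite{CK14} showed that this is undecidable
in general. Their main theorem makes it decidable for the fragment pLTL$_\de$,
where the only parametric modality is $\de_{\leq x}$ and it occurs positively.
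For a formula $\varphi$ of this fragment and an MC with $m$ states, it suffices
to try the value $m{\cdot}|\varphi|{\cdot}2^{|\varphi|}$ for all variables
\cite[Th.~4 and~5]{CK14}.

This paper proves that theorem, with a smaller bound, from two elementary facts.
The first is that an LTL formula has positive probability iff it holds on a
\emph{rich} path, i.e., one that contains every finite path of some bottom
component of the MC. The second is a pumping property: once a path is cut into
sufficiently long blocks, and deadlines are measured in blocks, each block can be
shrunk or stretched without changing the truth of $\varphi$. The obstacle to
combining these facts is that pumping every block may destroy richness. We avoid
it by cutting a rich path into blocks of \emph{two} lengths, so that the short
blocks alone witness richness, and so do the long blocks alone. We can then make
all blocks short, or all blocks long, and the path stays rich either way.

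\paragraph{Related work.}
The proof in~\cite{CK14} builds three automata in succession, the last one an
unambiguous B\"uchi automaton with a counter for each variable. It invokes the
criterion of Couvreur \emph{et al.}~\cite{CSS03}, and compares the complete
accepting components of the products with the MC for two valuations. The
comparison is written out for one variable, and probability one is argued
separately. Our proof of the bound needs none of these steps.

The two facts above have well-known sources. Staiger~\cite{S98} proved that a
regular $\omega$-language has positive Lebesgue measure iff it contains a rich
word; see Varacca and V\"olzer~\cite{VV06} for the link between probability and
fairness in finite systems. We prove the LTL case for MCs directly. Pumping was
used to bound parameters by Alur \emph{et al.}~\cite{AELP01}. Measuring deadlines
in blocks and pumping inside each block is the alternating-colour technique of
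Kupferman \emph{et al.}~\cite{KPV09}, devised for non-probabilistic systems.
Busatto-Gaston \emph{et al.}~\cite{BOTV24} remark, without giving a proof, that
this technique extends to almost-sure model checking. What we add is the cutting
into two lengths, which reconciles pumping with richness, and the counting
argument behind the sharper bound.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:rich} deals with
rich paths. Section~\ref{sec:main} proves the pumping property and the theorem.
Section~\ref{sec:concl} contains closing remarks. The appendix derives the
PSPACE-completeness of the emptiness problem from the theorem.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Parametric LTL.}
With $a$ ranging over propositions and $x$ over variables, the formulas of
pLTL$_\de$ are given by
\[
\varphi ::= a \mid \neg a \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid
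\X\varphi \mid \varphi\U\varphi \mid \varphi\R\varphi \mid \Box\varphi \mid
\de_{\leq x}\,\varphi .
\]
As in \cite[Sect.~6]{CK14}, modalities with constant bounds are abbreviations,
expanded using~$\X$. The LTL operators have their usual meaning. Under a
valuation $\ve$ of the variables in $\mathbb N$, the formula $\de_{\leq x}\,\beta$
holds at position $i$ iff $\beta$ holds somewhere in the \emph{window}
$[i,\,i+\ve(x)]$. Substituting the values gives an LTL formula $\ve(\varphi)$,
which we write $\varphi_k$ if all variables have the value $k$.

\begin{remark}\label{rem:mono}
Negation is applied to propositions only. Hence, by structural induction,
enlarging windows preserves the truth of a pLTL$_\de$-formula. This also applies
when the length of a window depends on its position.
\end{remark}

Let $|\varphi|$ be the number of distinct sub-formulas of $\varphi$, which is at
most its length. Let $t$ be the number of \emph{temporal} ones, i.e., those whose
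outermost operator is $\X$, $\U$, $\R$, $\Box$ or $\de_{\leq x}$. Then
$t<|\varphi|$. In the proofs we read $\alpha\R\beta$ as
$\neg(\neg\alpha\U\neg\beta)$ and $\Box\beta$ as
$\neg(\mathrm{true}\U\neg\beta)$. This does not increase $t$, and leaves only the
temporal operators $\X$, $\U$ and $\de_{\leq x}$.

\paragraph{Markov chains.}
Fix an MC $M=(S,\mathbf P,s_0,L)$ with $m=|S|$ states, transition matrix
$\mathbf P$, initial state $s_0$, and a labelling $L$ of states by sets of
propositions. A \emph{path} is an infinite sequence of states in which every step
has positive probability; it may start in any state. Formulas are evaluated on
paths through $L$. \emph{Finite paths} are defined likewise and are non-empty.
The length $|w|$ of a finite path $w$ counts its states, and $w$ \emph{occurs} in
a path if it is a contiguous part of it. A \emph{BSCC} is a strongly connected
component of the graph of $M$ that no transition leaves. We write
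$\Pr(M\models\psi)$ for the probability that a path from $s_0$ satisfies $\psi$.

\paragraph{Valuation sets.}
The two sets under study are
\begin{align*}
V_{>0}(\varphi)&=\{\,\ve \mid \Pr(M\models\ve(\varphi))>0\,\},\\
V_{=1}(\varphi)&=\{\,\ve \mid \Pr(M\models\ve(\varphi))=1\,\}.
\end{align*}
Both are upward closed, by Remark~\ref{rem:mono}.

\section{Rich Paths}\label{sec:rich}

A path $\pi$ is \emph{rich} if, for some BSCC $B$, every finite path in $B$ occurs
in $\pi$. Each such finite path $w$ then occurs infinitely often, because $B$ has
finite paths with arbitrarily many occurrences of $w$. So suffixes of rich paths
are rich.

Almost every path is rich. Indeed, it almost surely enters a BSCC $B$. For a fixed
finite path $w$ in $B$, the probability of traversing $w$ within the next $m+|w|$
steps has a positive lower bound over all states of $B$. So $w$ occurs almost
surely once $B$ is entered, and there are only countably many $w$.

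\begin{proposition}\label{prop:rich}
Let $\psi$ be an LTL formula.
\begin{enumerate}
\item[(a)] Every rich path $\pi$ has a finite prefix $u$ that \emph{decides}
$\psi$, i.e., all rich paths beginning with $u$ give $\psi$ the same truth value.
\item[(b)] $\Pr(M\models\psi)>0$ iff some rich path from $s_0$ satisfies $\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use induction on $\psi$. Propositions are decided by the first state.
Applying the induction hypothesis to suffixes of $\pi$, we see that the values of
the proper sub-formulas of $\psi$ at finitely many given positions are decided by
a prefix of $\pi$. This covers the Boolean connectives and $\X$. It also covers
$\psi=\alpha\U\beta$ if $\beta$ holds at some position $j$ of $\pi$, as the values
of $\alpha$ and $\beta$ at $0,\ldots,j$ then determine that of $\psi$.

So suppose that $\beta$ holds nowhere on $\pi$, and let $B$ be the BSCC of $\pi$.
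No rich path starting in $B$ satisfies $\beta$: its prefix deciding $\beta$ would
occur in $\pi$ and make $\beta$ true there. Take a prefix $u$ of $\pi$ that reaches
$B$ and decides $\beta$ at all positions before $B$ is reached. On every rich path
beginning with $u$, the formula $\beta$ holds nowhere, and so $\psi$ is false.

(b) A set of positive probability contains a rich path. Conversely, let a rich
path from $s_0$ satisfy $\psi$, and take $u$ as in (a). The set of paths beginning
with $u$ has positive probability. Almost all of them are rich, and hence
satisfy~$\psi$. \eop
\end{proof}

\section{The Fragment pLTL$_\de$}\label{sec:main}

Fix a pLTL$_\de$-formula $\varphi$ with $t$ temporal sub-formulas, and let
$K=m{\cdot}2^{t+1}$.

\paragraph{Block semantics.}
A \emph{cut path} is a path together with a factorization
$\sigma=b_0b_1b_2\ldots$ into finite paths, called \emph{blocks}. We write
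$\sigma\Vdash\varphi$ if $\varphi$ holds at the first position when the window of
every $\de_{\leq x}$ extends from the current position to the end of the
\emph{next} block. Remark~\ref{rem:mono} gives:
\begin{align}
\sigma\models\varphi_k &\ \Longrightarrow\ \sigma\Vdash\varphi
 &&\text{if all blocks have length at least $k$,}\label{eq:long}\\
\sigma\Vdash\varphi &\ \Longrightarrow\ \sigma\models\varphi_{2K}
 &&\text{if all blocks have length at most $K$.}\label{eq:short}
\end{align}

\begin{proposition}\label{prop:pump}
Let $\sigma$ be a cut path and $k\in\mathbb N$. Every block of length at least $K$
has a \emph{short substitute}, of length at most $K$, and a \emph{long
substitute}, of length at least $k$, with the following property. Replacing any
finite or infinite set of these blocks by substitutes gives a cut path $\sigma'$
with the same first state, and $\sigma'\Vdash\varphi$ iff $\sigma\Vdash\varphi$.
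\end{proposition}

\begin{proof}
Truth refers to the block semantics throughout. We tag the positions of $\sigma$,
pump between equal tags, and check that the tags remain correct.

\smallskip\noindent\emph{Step 1: tags.}
Say that a position \emph{settles} $\alpha\U\beta$ if $\beta\vee\neg\alpha$ holds
there, and settles $\de_{\leq x}\,\beta$ if $\beta$ holds there. Every position
settles $\X\beta$. The \emph{tag} of position $i$ is $(s,T,F)$, where
\begin{itemize}
\item $s$ is the state at $i$,
\item $T$ is the set of temporal sub-formulas of $\varphi$ that are true at $i$, and
\item $F$ is the set of those settled at some position $j\geq i$ of the same block.
\end{itemize}
The pair $(s,T)$ determines the values of all sub-formulas at $i$, and hence the
set $D(s,T)$ of formulas settled at $i$. Let $C_n$ be the set $F$ in the first tag
of $b_n$, i.e., the set of formulas settled anywhere in $b_n$.

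Within a block the sets $F$ form a chain, so there is at most one of each size
$r\in\{0,\ldots,t\}$. A temporal sub-formula outside $F$ has the same value at $i$
as at the last position of the block. So a set $F$ of size $r$ appears in the
block with at most $2^r$ sets $T$. The number of distinct tags in a block is
therefore at most
\[
m\,(1+2+\cdots+2^t)\ <\ K .
\]

\noindent\emph{Step 2: substitutes.}
A block of length at least $K$ thus has positions $p<q$ with equal tags. Repeating
the segment $p,\ldots,q{-}1$ often enough gives the long substitute. Deleting such
segments until the length is at most $K$ gives the short substitute. Positions
carry their tags along in these operations.

Each block keeps its first and its last tag, and tags that are adjacent in a new
block were adjacent, in the same order, in the old one. In particular $\sigma'$ is
a path with the same first state. Moreover, the tags of $\sigma'$ inherit the
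following rules from $\sigma$: $F=D(s,T)$ at the last position of a block, and
$F=D(s,T)\cup F'$ elsewhere, with $F'$ taken from the next tag. Hence:
\begin{quote}
$(*)$ In $\sigma'$, as in $\sigma$, each $F$ is the union of the sets $D(s,T)$
from its position to the end of the block, and the union over the whole $n$-th
block is $C_n$.
\end{quote}

\noindent\emph{Step 3: correctness.}
We show by induction on sub-formulas $\theta$ that the tag $(s,T,F)$ at each
position $i$ of $\sigma'$ gives the actual value of $\theta$ there. As the first
tag is unchanged, this proves the proposition. Let $i$ lie in the $n$-th block.
Propositions and Boolean connectives are immediate. So is $\X$, because adjacent
tags of $\sigma'$ are also adjacent somewhere in $\sigma$.

Let $\theta=\de_{\leq x}\,\beta$. By $(*)$ and the induction hypothesis, $\theta$
holds at $i$ iff $\theta\in F\cup C_{n+1}$. The same condition expresses that
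$\theta$ holds at the position of $\sigma$ from which $i$ was copied, i.e., that
$\theta\in T$.

Let $\theta=\alpha\U\beta$. On any cut path, $\theta$ has the value of $\beta$ at a
position that settles it, and elsewhere has the same value as at the next
position. The tags of $\sigma'$ inherit this rule, and they are correct for
$\alpha$ and $\beta$. So the tag at $i$ is correct for $\theta$ if some position
$j\geq i$ settles $\theta$. Otherwise $\theta$ is false at $i$, and by $(*)$ it
belongs to none of $C_{n+1},C_{n+2},\ldots$ Then $\beta$ never holds in $\sigma$
after $b_n$, so the first tag of block $n{+}1$ declares $\theta$ false. The rule
carries this value back to $i$. \eop
\end{proof}

\paragraph{The emptiness criterion.}
We can now treat both thresholds together. The equivalence of (i) and (iii) below
is \cite[Th.~4 and~5]{CK14}.

\begin{theorem}\label{thm:main}
Let $M$ be an MC with $m$ states, $\varphi$ a pLTL$_\de$-formula with $t$ temporal
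sub-formulas, and $V$ either $V_{>0}(\varphi)$ or $V_{=1}(\varphi)$. The following
are equivalent:
\begin{enumerate}
\item[(i)] $V\neq\emptyset$;
\item[(ii)] $V$ contains the valuation with constant value $m{\cdot}2^{t+2}$;
\item[(iii)] $V$ contains the valuation with constant value
$m{\cdot}|\varphi|{\cdot}2^{|\varphi|}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varphi$ contains a variable. Then $|\varphi|\geq t+1\geq2$,
so $2^{t+2}\leq|\varphi|{\cdot}2^{|\varphi|}$, and (ii) implies (iii) by upward
closure. Clearly (iii) implies (i). Assume (i), and choose $k>K$ such that $V$
contains the valuation with constant value $k$. We must lower $k$ to
$2K=m{\cdot}2^{t+2}$.

\smallskip\noindent\emph{Cutting into two lengths.}
Let $\pi$ be a rich path from $s_0$ with BSCC $B$, let $u$ be a prefix of $\pi$,
and let $\ell_0\in\{K,k\}$. Make a list that begins with $(u,\ell_0)$ and goes on
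with all the countably many pairs $(w,\ell)$, where $w$ is a finite path in $B$
and $\ell\in\{K,k\}$. For each pair $(w,\ell)$ of the list in turn, cut blocks of
length $\ell$ off the front of what remains of $\pi$, until the newly cut blocks
together contain an occurrence of $w$. Each round ends, since $u$ is a prefix of
$\pi$ and all suffixes of $\pi$ are rich. This turns $\pi$ into a cut path.

Using Proposition~\ref{prop:pump}, form
\begin{itemize}
\item $\pi^+$ by replacing every block of length $K$ by its long substitute, and
\item $\pi^-$ by replacing every block of length $k$ by its short substitute.
\end{itemize}
The blocks cut for the pairs $(w,k)$ are untouched in $\pi^+$, and those cut for
the pairs $(w,K)$ are untouched in $\pi^-$. So both are rich paths from $s_0$. For
the same reason, $\pi^+$ begins with $u$ if $\ell_0=k$, and $\pi^-$ begins with $u$
if $\ell_0=K$. By \eqref{eq:long}, Proposition~\ref{prop:pump} and
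\eqref{eq:short},
\begin{equation}\label{eq:transfer}
\pi^+\models\varphi_k\ \Longrightarrow\ \pi^+\Vdash\varphi\ \Longleftrightarrow\
\pi^-\Vdash\varphi\ \Longrightarrow\ \pi^-\models\varphi_{2K}.
\end{equation}
It remains to choose $\pi$, $u$ and $\ell_0$. In both cases we pass between
probabilities and rich paths by Proposition~\ref{prop:rich}.

\smallskip\noindent\emph{Positive probability.}
Let $\Pr(M\models\varphi_k)>0$. Take a rich path $\pi$ from $s_0$ that satisfies
$\varphi_k$, a prefix $u$ deciding $\varphi_k$, and $\ell_0=k$. Then $\pi^+$ is rich
and begins with $u$, so it satisfies $\varphi_k$. By \eqref{eq:transfer}, the rich
path $\pi^-$ satisfies $\varphi_{2K}$. Hence $\Pr(M\models\varphi_{2K})>0$.

\smallskip\noindent\emph{Probability one.}
Let $\Pr(M\models\varphi_k)=1$, and suppose $\Pr(M\models\neg\varphi_{2K})>0$. Take
a rich path $\pi$ from $s_0$ that violates $\varphi_{2K}$, a prefix $u$ deciding
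$\varphi_{2K}$, and $\ell_0=K$. Then $\pi^-$ is rich and begins with $u$, so it
violates $\varphi_{2K}$. By \eqref{eq:transfer}, the rich path $\pi^+$ violates
$\varphi_k$. Hence $\Pr(M\models\neg\varphi_k)>0$, a contradiction. \eop
\end{proof}

Emptiness thus reduces to checking the single LTL formula $\varphi_{2K}$. As
in~\cite{CK14}, storing the bound in binary gives the exact complexity.

\begin{proposition}\label{prop:pspace}
Given a finite MC and a pLTL$_\de$-formula $\varphi$ in the syntax of
Section~\ref{sec:prelim}, the problems $V_{>0}(\varphi)=\emptyset$ and
$V_{=1}(\varphi)=\emptyset$ are both PSPACE-complete.
\end{proposition}

\noindent The proof is given in the appendix.

\section{Concluding Remarks}\label{sec:concl}

The parameter bound for pLTL$_\de$ on finite MCs, at the thresholds $>0$ and $=1$,
follows from two inductions on formulas and one way of cutting a path.
Probability enters only through two facts: almost all paths are rich, and finite
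paths from $s_0$ have positive probability. For this reason the argument gives no
information about thresholds strictly between $0$ and $1$, where the least
suitable valuation depends on the transition probabilities.

\appendix
\section{Proof of Proposition~\ref{prop:pspace}}

Hardness holds already for formulas without variables~\cite{V85,CY95}. For
membership, let $N=2K$. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:rich}(b), it suffices to decide, for
$\psi\in\{\varphi_N,\neg\varphi_N\}$, whether some rich path from $s_0$ satisfies
$\psi$. We use the standard tableau test (cf.~\cite{CY95,CSS03}), keeping
$\de_{\leq N}$ unexpanded and giving it a counter, as in~\cite{CK14}.

A \emph{node} $y$ consists of a state $s_y$, a truth value for each sub-formula of
$\psi$, and a counter in $\{0,\ldots,N{+}1\}$ for each sub-formula
$\de_{\leq N}\,\beta$. There is an edge $y\to z$ if $\mathbf P(s_y,s_z)>0$ and the
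entries of $y$ obey these rules:
\begin{itemize}
\item propositions follow $L(s_y)$, and Boolean connectives their truth tables;
\item $\X\beta$ has the value that $\beta$ has in $z$;
\item $\alpha\U\beta$ is true iff $\beta$ is true in $y$, or $\alpha$ is true in
$y$ and $\alpha\U\beta$ is true in $z$;
\item the counter of $\de_{\leq N}\,\beta$ is $0$ if $\beta$ is true in $y$, and
otherwise $\min(c{+}1,N{+}1)$, where $c$ is its value in $z$; the formula is true
iff its counter is at most $N$.
\end{itemize}
A node is \emph{good} for $\alpha\U\beta$ if it makes $\beta$ true or
$\alpha\U\beta$ false. The \emph{node of a path} records its first state, the
actual truth values at its first position, and for each $\de_{\leq N}\,\beta$ the
distance to the first position satisfying $\beta$, capped at $N{+}1$. Induction on
sub-formulas gives two facts.
\begin{enumerate}
\item[(A)] If $\mathbf P(s,s_z)>0$, there is exactly one edge $y\to z$ with
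$s_y=s$. If $z$ is the node of $\pi$, then $y$ is the node of $s\pi$.
\item[(B)] An infinite walk lists the nodes of the suffixes of its underlying path
iff, for each until sub-formula, it visits good nodes infinitely often.
\end{enumerate}
For a node $z$ whose state lies in a BSCC $B$, let $W_z$ be the set of nodes that
have their state in $B$ and from which $z$ is reachable. We claim that some rich
path from $s_0$ satisfies $\psi$ iff there is such a $z$ for which
\begin{enumerate}
\item $z$ is reachable from a node that has state $s_0$ and makes $\psi$ true,
\item every node of $W_z$ is reachable from $z$, and
\item $W_z$ contains a good node for each until sub-formula.
\end{enumerate}

Suppose $z$ exists. Every finite path in $B$ can be prolonged to end in $s_z$, and
by (A) it then lifts to a walk in $W_z$ ending in $z$. Walk to $z$ as in
condition~1. By conditions 2 and 3, we can continue with round trips from $z$ that
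traverse all these lifts and visit good nodes for each until sub-formula
infinitely often. The underlying path is rich, and it satisfies $\psi$ by (B).

Conversely, let a rich path from $s_0$ satisfy $\psi$. Let $\pi$ be a suffix of it
inside its BSCC $B$, and let $z$ be the node of $\pi$. Condition~1 holds by (A).
Also by (A), each $y\in W_z$ is the node of a path in $B$ with suffix $\pi$, hence
of a rich path. Having node $y$ is an LTL property. By
Proposition~\ref{prop:rich}(a), some finite path in $B$ therefore forces the node
$y$ on all rich paths beginning with it. So $y$ is the node of infinitely many
suffixes of $\pi$, which gives condition~2. Taking $y=z$ shows that the nodes of
all suffixes of $\pi$ lie in $W_z$, and condition~3 follows from (B).

Nodes have polynomially many bits, and edges can be recognized in polynomial time.
By Savitch's theorem, reachability between nodes is decidable in polynomial space.
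So are conditions 1--3, by enumerating nodes. \eop

\end{document}
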